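# The Exact Price of Residual Structure in Retraining-Regret Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately residual structure can certify the worst-case retraining regret of a ridge predictor on an interval-valued table. Our main theorem gives the exact worst-case error of a subspace certificate, for all values of its parameters and with no support assumption. Under the hypotheses of Li (2026), it lowers Li's residual-energy bound by a factor of at least $1+a^2/\kappa$, where $a$ is the coupling and $\kappa$ the retained curvature. The new bound stays bounded as $a$ grows, and support leakage enters it at second order rather than first. It is also a threshold for dimension and for computation. Below it, the certification dimension can jump from one to at least $p-1$. At fixed rank, every larger interval width is attainable by a polynomial-size search, and every smaller width is NP-hard. At arbitrary rank, one semidefinite program approximates the retained regret within a factor $57\chi$, where $\chi$ measures how much the curvature varies across completions. Linear dependence on $\chi$ is optimal unless P = NP.

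## 1 Introduction

Suppose some training features are known only up to intervals. Measuring them precisely is unnecessary if no admissible values would let retraining improve much on the current model. Deciding this requires a bound on the regret that holds for all completed tables at once.

Li (2026) showed that a small subspace of parameter displacements gives such a bound when the discarded features live on nearly fitted rows. The resulting additive error, called the tail, does not depend on the scale or rank of those features. Its leading constant is sharp in the limit of zero residual and vanishing coupling. Outside that limit the best tail was unknown. It was also unknown whether more directions, or a different algorithm, could remove it.

We answer both questions. The omitted regret is the squared length of an orthogonal projection, and its worst case is a maximization over two scalars (Theorem 3.1). On Li's assumption class, no subspace of dimension at most $p-2$ can guarantee a smaller error (Theorem 4.1). No efficient algorithm can guarantee a narrower interval unless P = NP (Theorem 5.3).

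Subspace search is exponential in the retained rank. We therefore also give a multiplicative certificate that is polynomial at every rank, together with a matching lower bound (Theorem 6.1). Section 7 compares these results with earlier work.

## 2 Regret over Interval Completions

We use the model of Li (2026). The domain $\mathcal X$ is a product of compact row boxes in $\mathbb R^p$. The responses $y_i$, weights $w_i\ge0$, penalty $\lambda>0$ and candidate $\beta$ are fixed. With $W=\operatorname{diag}(w_i)$, put

$$
J_X(\theta)=\sum_iw_i(x_i^\top\theta-y_i)^2+\lambda\|\theta\|^2,\qquad M_X=X^\top WX+\lambda I,\qquad g_X=M_X\beta-X^\top Wy .
$$

A displacement $v$ gains $q_X(v)=J_X(\beta)-J_X(\beta-v)=2g_X^\top v-v^\top M_Xv$. For a linear subspace $S$, define

$$
h(X)=\max_v q_X(v),\quad h_S(X)=\max_{v\in S}q_X(v),\quad H^*=\max_Xh(X),\quad V_S=\max_Xh_S(X).
$$

The uniform error and the certification dimension are

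$$
E(S)=\max_X\{h(X)-h_S(X)\},\qquad d_\varepsilon=\min\{\dim S:E(S)\le\varepsilon\}.
$$

Thus $V_S\le H^*\le V_S+E(S)$. Matrix norms are operator norms, and $\mathbf e_j$ denotes a coordinate vector.

Split the rows into a signal set $\mathcal I$ and a nuisance set $\mathcal N$, either of which may be empty. Put

$$
\begin{aligned}
K_X&=\lambda I+X_{\mathcal I}^\top W_{\mathcal I}X_{\mathcal I},&
f_X&=\lambda\beta+X_{\mathcal I}^\top W_{\mathcal I}(X_{\mathcal I}\beta-y_{\mathcal I}),\\
N_X&=W_{\mathcal N}^{1/2}X_{\mathcal N},&
e_X&=W_{\mathcal N}^{1/2}(X_{\mathcal N}\beta-y_{\mathcal N}).
\end{aligned}
$$

Dropping the subscripts, we have

$$
q_X(v)=2f^\top v-v^\top Kv+\|e\|^2-\|e-Nv\|^2. \tag{1}
$$

**The known bound.** Let $Q$ be an orthonormal basis of $S$, and let $\kappa>0$. Li assumes that every completion satisfies

$$
\|e\|\le\epsilon,\qquad\|NQ\|\le a,\qquad Q^\top KQ\succeq\kappa I,\qquad\|Q^\top f\|\le G, \tag{L1}
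$$

$$
\beta\in S,\qquad x_i\in S\ \text{ for all } i\in\mathcal I. \tag{L2}
$$

Theorem 3.1 of Li (2026) then states that

$$
E(S)\le\eta_{\rm Li}:=\Big(\epsilon+\frac{a(G+a\epsilon)}{\kappa}\Big)^2 .
$$

## 3 The Exact Residual Tail

We allow any subspace and any row partition, and measure everything in the signal metric of each completion. Choose a square matrix $[F\ D]$, depending on $X$, with $\operatorname{range}(F)=S$ and $[F\ D]^\top K[F\ D]=I$. Set

$$
\phi=F^\top f,\qquad\psi=D^\top f,\qquad B=NF,\qquad C=ND.
$$

The norms of these four objects do not depend on the choice. Suppose that every completion satisfies

$$
\|e\|\le\epsilon,\qquad\|\phi\|\le\gamma,\qquad\|\psi\|\le\ell,\qquad\|B\|\le b,\qquad\|C\|\le c, \tag{2}
$$

where $0<c\le\infty$. For the table without its nuisance rows, $\|\phi\|^2$ is the regret captured by $S$ and $\|\psi\|^2$ is the regret omitted. Taking $c=\infty$ leaves the discarded nuisance features unrestricted. Define

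$$
\eta^\star=\sup\left\{\frac{(\epsilon+\gamma x+\ell z)^2}{1+x^2+z^2}\ :\ 0\le x\le b,\ \ z>0,\ \ 1+x^2\le cz\right\}. \tag{3}
$$

**Theorem 3.1 (Exact residual certificate).** *On any nonempty compact completion domain, (2) implies*

$$
E(S)\le\eta^\star,\qquad d_{\eta^\star}\le\dim S,\qquad V_S\le H^*\le V_S+\eta^\star .
$$

*For every $(\epsilon,\gamma,\ell,b,c)$ and every $\lambda>0$, the supremum of $H^*-V_S$ over tables satisfying (2) equals $\eta^\star$. When $c=\infty$,*

$$
\eta^\star=\ell^2+\begin{cases}\dfrac{(\epsilon+\gamma b)^2}{1+b^2},&\epsilon b\le\gamma,\\[2mm] \epsilon^2+\gamma^2,&\epsilon b>\gamma.\end{cases} \tag{4}
$$

*When $\ell=0$ and $c<\infty$,*

$$
\eta^\star=\max_{0\le x\le b}\frac{c^2(\epsilon+\gamma x)^2}{(1+x^2)(1+x^2+c^2)}. \tag{5}
$$

*Proof.* Fix $X$ and put $Y=(\phi,\psi,e)$. For $v=Fu+Dt$, equation (1) becomes

$$
q_X(v)=\|Y\|^2-\|Y-(u,\,t,\,Bu+Ct)\|^2 .
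$$

Let $\mathcal G$ be the space of all vectors $(u,t,Bu+Ct)$, and let $\mathcal G_0$ be its subspace with $t=0$. Then $h(X)$ and $h_S(X)$ are the squared lengths of the projections of $Y$ onto $\mathcal G$ and $\mathcal G_0$. Their difference is the squared length of the projection $(u,t,n)$ of $Y$ onto $\mathcal G\cap\mathcal G_0^\perp$. We may assume that this projection is nonzero. Then

$$
h(X)-h_S(X)=\frac{(\phi^\top u+\psi^\top t+e^\top n)^2}{\|u\|^2+\|t\|^2+\|n\|^2}
\le\frac{(\gamma\|u\|+\ell\|t\|+\epsilon\|n\|)^2}{\|u\|^2+\|t\|^2+\|n\|^2}. \tag{6}
$$

Orthogonality to $\mathcal G_0$ gives $u=-B^\top n$, and membership in $\mathcal G$ gives $n=Bu+Ct$. Take the inner product of the second equation with $n$ and use the first. This yields

$$
\|u\|\le b\|n\|,\qquad\|n\|^2+\|u\|^2=n^\top Ct .
$$

If $n=0$, then $u=0$, and (6) is at most $\ell^2$. Letting $z\to\infty$ in (3) shows that $\ell^2\le\eta^\star$. If $n\ne0$, then $t\ne0$, and the pair $x=\|u\|/\|n\|$, $z=\|t\|/\|n\|$ is feasible in (3). In both cases $h(X)-h_S(X)\le\eta^\star$, which proves the three upper bounds.

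For sharpness, take any feasible $(x,z)$. Let $p=2$ and $S=\operatorname{span}(\mathbf e_1)$. Use no signal rows and one observed nuisance row $(A,T)$ of weight one, where

$$
A=\sqrt\lambda\,x,\qquad T=\sqrt\lambda\,\frac{1+x^2}{z},\qquad\beta=\frac{(-\gamma,\ \ell)}{\sqrt\lambda}. \tag{7}
$$

Choose the response so that $e=\epsilon$. Then (2) holds with $Y=(-\gamma,\ell,\epsilon)$, and $\mathcal G\cap\mathcal G_0^\perp$ is spanned by $(-x,z,1)$. Hence $H^*-V_S$ equals the objective of (3) at $(x,z)$.

For $c=\infty$, Cauchy–Schwarz shows that the supremum over $z$ is $\ell^2+(\epsilon+\gamma x)^2/(1+x^2)$. Its derivative in $x$ has the sign of $(\epsilon+\gamma x)(\gamma-\epsilon x)$, which gives (4). For $\ell=0$, the best choice is $z=(1+x^2)/c$, which gives (5). ∎

**Observed anchors.** Fully observed rows can be placed in $\mathcal I$, with no block structure required of their Gram matrix. Moreover, $h-h_S=\min_{\beta+S}J_X-\min J_X$ depends on $\beta$ only through $\beta+S$. The constants in (2) may therefore be evaluated at any reference point in $\beta+S$.

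### 3.1 Exact Support and Second-Order Leakage

**Corollary 3.2 (Optimal energy bound).** *Under (L1) and (L2),*

$$
E(S)\le\eta_0:=\begin{cases}\dfrac{(\epsilon+aG/\kappa)^2}{1+a^2/\kappa},&a\epsilon\le G,\\[2mm]\epsilon^2+G^2/\kappa,&a\epsilon>G.\end{cases}
$$

*For no value of $(\epsilon,a,G,\kappa)$ is a smaller bound valid. Moreover,*

$$
\eta_0\le\min\Big\{\frac{\eta_{\rm Li}}{1+a^2/\kappa},\ \ \epsilon^2+\frac{G^2}{\kappa}\Big\}.
$$

*Proof.* Take $F=Q(Q^\top KQ)^{-1/2}$. Condition (L1) permits $\gamma=G/\sqrt\kappa$ and $b=a/\sqrt\kappa$. Let $P$ be an orthonormal complement of $Q$. Under (L2) we can take $D=P/\sqrt\lambda$, and then $\psi=0$. Now apply (4). The tables (7) with $\lambda=\kappa$ and $\ell=0$ satisfy (L1) and (L2), which proves optimality.

Cauchy–Schwarz gives $\eta_0\le\epsilon^2+\gamma^2$. Since $\eta_{\rm Li}=(\epsilon+\gamma b+b^2\epsilon)^2$, the comparison with $\eta_{\rm Li}$ is immediate when $\epsilon b\le\gamma$. Otherwise $\eta_0\le\epsilon^2(1+b^2)$ and $\eta_{\rm Li}\ge\epsilon^2(1+b^2)^2$. ∎

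For $\epsilon>0$, the earlier tail grows like $a^4$, whereas the exact tail is constant once $a\ge G/\epsilon$.

We next drop (L2). Put $A_{\mathcal I}=W_{\mathcal I}^{1/2}X_{\mathcal I}Q$, $Z_{\mathcal I}=W_{\mathcal I}^{1/2}X_{\mathcal I}P$ and $e_{\mathcal I}=W_{\mathcal I}^{1/2}(X_{\mathcal I}\beta-y_{\mathcal I})$.

**Corollary 3.3 (Quadratic leakage).** *Assume (L1) and the uniform bounds $\|Z_{\mathcal I}\|\le\zeta$, $\|P^\top\beta\|\le d$, $\|A_{\mathcal I}\|\le\sigma$ and $\|e_{\mathcal I}\|\le\epsilon_{\mathcal I}$. Then*

$$
E(S)\le\eta_0+\frac1\lambda\Big[\zeta\Big(\epsilon_{\mathcal I}+\frac{\sigma G}{\kappa}\Big)+\lambda d\Big]^2 .
$$

*Proof.* Let $s_0=(Q^\top KQ)^{-1}Q^\top f$, so that $\|s_0\|\le G/\kappa$. Since $D^\top KQ=0$, we have $\psi=D^\top(f-KQs_0)$. The vector $f-KQs_0$ has zero $Q$-component, and its $P$-component is

$$
\lambda P^\top\beta+Z_{\mathcal I}^\top(e_{\mathcal I}-A_{\mathcal I}s_0).
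$$

Also $\|D\|\le\lambda^{-1/2}$, because $D^\top KD=I$ and $K\succeq\lambda I$. These facts bound $\ell$. Apply (4) with $\gamma$ and $b$ as before. ∎

These are the hypotheses of Li's leakage bound (Theorem B.1). That bound adds leakage inside the square, so in general it has terms linear in $\zeta$ and $d$. Corollary 3.3 has no such terms.

### 3.2 Explicit Families

Li's full-rank family (Section 3.2 and Appendix B.4) has a coupling parameter $\alpha$ and a nuisance scale $s$. Its constants are $\epsilon=\ell=0$, $\gamma^2=1/800$, $b=4\alpha/5$ and $c=2s$. The two scale-free tails are

$$
\eta_{\rm Li}=\frac{\alpha^2}{1250},\qquad\eta_0=\frac{\alpha^2}{1250+800\alpha^2}.
$$

When $\epsilon=0$, the objective in (5) increases as long as $x^4\le1+c^2$. For $\alpha\le5/4$ we therefore obtain

$$
\eta^\star=\frac1{800+512\alpha^2/(1+4s^2)}-\frac1{800+512\alpha^2}.
$$

This is exactly the omitted regret that Li computes for the family. The upper certificate thus has no slack at any scale.

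Li's Appendix B.6 adds a leakage of size $\delta$ at $\alpha=1/32$, with $\lambda=1/2$, $d=0$, $\zeta^2=\delta^2/2$, $\sigma^2=\epsilon_{\mathcal I}^2=25/32$ and $G/\kappa=1/25$. Corollary 3.3 gives the tail $1/1280800+0.845\,\delta^2$. At $\delta=2^{-12}$ this is below $0.832\times10^{-6}$. The tail reported there is $1.229\times10^{-6}$, which exceeds that study's $10^{-6}$ budget.

## 4 Certification Dimension below the Tail

Theorem 3.1 concerns the given subspace. In the worst case, adding a few directions or choosing different ones does not help.

**Theorem 4.1 (Dimension threshold).** *Let $\ell=0$, $0<\eta<\eta^\star$ and $p\ge2$. There are $p$-column tables satisfying (2) with $\dim S=1$, and hence $d_{\eta^\star}\le1$, with the following properties.*

*(a) For any $c$, one such table has $d_\varepsilon\ge(p-1)(1-\varepsilon/\eta)$ for all $\varepsilon\ge0$.*

*(b) For $c=\infty$, one such table has $d_\eta\ge p-1$.*

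*With $\lambda=\kappa$, $\gamma=G/\sqrt\kappa$ and $b=a/\sqrt\kappa$, both tables satisfy (L1) and (L2).*

*Proof.* Start from a table (7) whose omitted regret exceeds $\eta$, and pad its candidate with zeros. Let $q(s)$ be the gain of $s\mathbf e_1$. Eliminating the second coordinate adds $j(s)=T^2(\epsilon-As)^2/(\lambda+T^2)$, so $\max(q+j)-\max q>\eta$.

(a) Put $m=p-1$. Replace the row by $m$ nuisance rows $(A/\sqrt m)\mathbf e_1+\xi_i\mathbf e_{i+1}$, with $\xi_i\in[-T,T]$, unit weights and residuals $\epsilon/\sqrt m$. Condition (2) is preserved. At a completion $\xi=T\sigma$ with $\sigma\in\{\pm1\}^m$, the gain of $(s,t)$ is

$$
q(s)+2T(\epsilon-As)\frac{\sigma^\top t}{\sqrt m}-(\lambda+T^2)\|t\|^2 .
$$

Its maximum is $\max(q+j)$.

Let $S'$ have dimension $k\le m$, and let $\Pi$ project onto the image of $S'$ in the $t$-coordinates. The average of $\|\Pi\sigma\|^2$ over all sign vectors is $\operatorname{tr}\Pi\le k$. Fix $\sigma$ with $\|\Pi\sigma\|^2\le k$. On $S'$ the gain is then at most

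$$
q(s)+\frac km\,j(s)\le\Big(1-\frac km\Big)\max q+\frac km\max(q+j).
$$

Hence $E(S')\ge(1-k/m)\eta$, which proves (a).

(b) Keep the single row, and let each of its last $p-1$ entries range over $[-T,T]$. If $\dim S'\le p-2$, there is a unit vector $n$ orthogonal to both $S'$ and $\mathbf e_1$. The completion $A\mathbf e_1+Tn$ is legal and has regret $\max(q+j)$. Every $(s,t)\in S'$ has gain $q(s)-\lambda\|t\|^2$ at this completion. Thus $E(S')>\eta$. ∎

## 5 Search and the Complexity Threshold

### 5.1 A Table-Dependent Upper Certificate

The constants $\epsilon$, $\gamma$ and $b$ can be replaced by a second search in the same subspace. We borrow the discounting device of Li's spectral certificate (Theorem C.1), but apply it only to the nuisance rows. For $0\le\omega\le1$, put

$$
V(\omega)=\max_X\max_{v\in S}\{2f^\top v-v^\top Kv+\|e\|^2-\omega\|e-Nv\|^2\}. \tag{8}
$$

This function is convex and nonincreasing, and $V(1)=V_S$.

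**Proposition 5.1 (Discounted enclosure).** *Assume (2) with $\ell=0$, and put $\omega=1/(1+c^2)$. Then*

$$
V_S\le H^*\le V(\omega)\le V_S+\eta^\star .
$$

*Proof.* First let $c<\infty$. Eliminating $t$ gives

$$
h(X)=\max_u\{2\phi^\top u-\|u\|^2+\|e\|^2-(e-Bu)^\top(I+CC^\top)^{-1}(e-Bu)\}.
$$

Since $(I+CC^\top)^{-1}\succeq\omega I$, we obtain $H^*\le V(\omega)$. Replacing $C$ by $cI$ turns the displayed expression into the inner maximum of (8), and leaves $h_S(X)$ unchanged. The pointwise bound in the proof of Theorem 3.1 applies to these modified data, so $V(\omega)\le V_S+\eta^\star$. For $c=\infty$, use large finite $c$ and pass to the limit. ∎

### 5.2 Hardness of Narrower Intervals

Without a scale bound, the interval $[V(1),V(0)]$ cannot be narrowed efficiently, whatever the retained part of the table is.

Fix a rational *base table* with $r$ columns, together with its candidate, penalty and row partition. A *nuisance extension* appends columns that vanish on the signal rows and have candidate coefficient zero. It may also append nuisance rows that have response zero and vanish on the original columns. Let $S$ be the span of the original coordinates. Every extension satisfies (L2), and it has the same constants $\epsilon,\gamma,b$ and the same function $V$ as the base table. Put $\Theta=(\epsilon+\gamma b)^2$.

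**Theorem 5.2 (Hardness over every base table).** *Fix a base table and a rational $\delta\in(0,1)$ with $2\delta\Theta<V(0)-V(1)$. Given a nuisance extension, it is NP-hard to distinguish*

$$
H^*\ge V(0)-\delta\Theta\qquad\text{from}\qquad H^*\le V(1)+\delta\Theta .
$$

*This holds with one uncertain cell in each new row and with nuisance scale $c=O(1/\delta)$.*

*Proof.* Appendix A maps an NP-hard gap problem to interval matrices $\Gamma$ acting on vectors $t=(t_0,\dots,t_k)$. Each row has one uncertain cell, and every completion has $\|\Gamma\|\le8$. For $\Omega>0$, put

$$
\varrho=\min_\Gamma\ \min_{t:\,t_0=1}\{\|t\|^2+\Omega\|\Gamma t\|^2\}.
$$

By Lemma A.1, there is an absolute rational constant $\nu>0$ such that

$$
\varrho\le2\ \text{ on yes-instances},\qquad\varrho\ge\nu\Omega/20\ \text{ on no-instances}. \tag{9}
$$

Take $\Omega=160/(\nu\delta^2)$. For each base nuisance row $i$ of positive weight, append a separate copy of $\Gamma$ on fresh columns, with row weights $\lambda\Omega$. In column $t_0$ of that copy, give row $i$ the entry $T_i$. Here $T_i$ is a power of two with $\tau_i:=w_iT_i^2/\lambda\in[2/\delta,8/\delta]$. All other new entries are zero. The nuisance scale satisfies $c^2\le8/\delta+64\Omega=O(\delta^{-2})$.

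Fix a base completion and $v\in S$, and write $\tilde e=e-Nv$. Minimize the loss over the completion and the coordinates of copy $i$. By homogeneity, the result is

$$
\min_{t_0}\{(\tilde e_i-\sqrt{\lambda\tau_i}\,t_0)^2+\lambda\varrho\,t_0^2\}=\omega_i\tilde e_i^2,\qquad\omega_i=\frac{\varrho}{\varrho+\tau_i}.
$$

So $H^*$ is given by (8), with $\sum_i\omega_i\tilde e_i^2$ in place of $\omega\|\tilde e\|^2$. On yes-instances, $\omega_i\le\varrho/\tau_i\le\delta$, and hence $H^*\ge V(\delta)$. On no-instances, $1-\omega_i\le\tau_i/\varrho\le\delta$, and hence $H^*\le V(1-\delta)$.

A maximizer for $V(0)$ has $v=F\phi$, where $\|e-Nv\|^2=\|e-B\phi\|^2\le\Theta$. Therefore $V(\omega)\ge V(0)-\omega\Theta$ for all $\omega$, which settles the yes case. Convexity then gives

$$
V(1-\delta)\le V(1)+\delta\,(V(0)-V(1))\le V(1)+\delta\Theta,
$$

which settles the no case. ∎

**Theorem 5.3 (Exact complexity threshold).** *Fix rational $\epsilon,a,G\ge0$ and $\kappa>0$. Consider rational interval tables satisfying (L1) and (L2) for a supplied rational $Q$ of fixed rank $r$, with a supplied bound $Q^\top M_XQ\preceq\Lambda I$.*

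*(a) For $\delta>0$, an interval of width $\eta_0+\delta$ containing $H^*$ can be computed in time polynomial in the input length and $\Lambda/\delta$. Its lower endpoint comes with a feasible witness.*

*(b) For every fixed $0<\delta\le\eta_0$, computing an interval of width at most $\eta_0-\delta$ containing $H^*$ is NP-hard. This holds with $r=1$, at most one uncertain cell per row, and $\Lambda$ and $\|M_X\|$ bounded by a constant.*

*Proof.* (a) We use Li's grid search with the new tail. Let $(X^*,s^*)$ maximize $q_X(Qs)$. By (L1), $\|s^*\|\le R:=(G+a\epsilon)/\kappa$. Since $s^*$ is stationary,

$$
q_{X^*}(Qs)\ge V_S-\Lambda\|s-s^*\|^2\qquad\text{for all }s.
$$

Cover $[-R,R]^r$ by a rational grid of spacing at most $2\sqrt{\delta/(r\Lambda)}$. For rational $v$, the planar row oracle of Li (2026, Section 4) computes $\max_Xq_X(v)$ and a maximizing table exactly, in polynomial time. The best grid value $L$ satisfies $V_S-\delta\le L\le V_S$. By Corollary 3.2, $H^*\in[L,\,L+\delta+\eta_0]$.

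(b) Take a one-column base table with $\lambda=\kappa$, $\beta=-G/\kappa$ and a single observed nuisance row. The row has weight one, residual $\epsilon$ and entry $A=\min\{a,G/\epsilon\}$, read as $A=a$ when $\epsilon=0$. All its extensions satisfy (L1) and (L2), and

$$
V(0)-V(1)=\epsilon^2+\frac{G^2}{\kappa}-\frac{(A\epsilon-G)^2}{\kappa+A^2}=\frac{(\kappa\epsilon+AG)^2}{\kappa(\kappa+A^2)}=\eta_0 .
$$

Apply Theorem 5.2 with a parameter $\delta'$ such that $2\delta'\Theta<\delta$. An interval of width at most $\eta_0-\delta$ would distinguish its two cases. In these extensions $\|M_X\|\le\kappa(1+c^2)+a^2$, which is a constant. ∎

## 6 Certificates at Arbitrary Rank

Let $Q$ now be any rational basis of $S$. Suppose that a rational matrix $M\succ0$ satisfies

$$
M\preceq Q^\top M_XQ\preceq\chi M\qquad\text{for all }X\in\mathcal X. \tag{10}
$$

For example, $M$ can be the ridge-regularized Gram matrix of the observed rows, restricted to $S$. Only curvature inside $S$ enters (10), so discarded features can be arbitrarily large.

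**Theorem 6.1 (Tight multiplicative certification).**

*(a) Given a rational interval table and $Q,M$ satisfying (10), one can compute $U$ with*

$$
V_S\le U\le57\chi V_S
$$

*in time polynomial in the input length, at every rank. Under (2), this gives $U/(57\chi)\le H^*\le U+\eta^\star$. For $S=\mathbb R^p$, it gives $H^*\le U\le57\chi H^*$ with no partition or residual hypothesis.*

*(b) There is an absolute constant $c_0>0$ such that, for every sufficiently large fixed rational $\chi$, approximating $H^*$ within a factor $c_0\chi$ is NP-hard on tables with $I\preceq M_X\preceq\chi I$.*

*Proof.* (a) The gradient is quadratic in the uncertain cells, so we first compare its range with a zonotope. Put $m(v)=\max_X|v^\top g_X|$. Lemma B.1 constructs in polynomial time a rational matrix $\Phi$ with

$$
m(v)\le\|\Phi^\top v\|_1\le6\,m(v)\qquad\text{for all }v.
$$

Set $v=Qs$, maximize over $s^\top Ms\le1$, and square. The left side becomes

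$$
\overline V=\max_Xg_X^\top QM^{-1}Q^\top g_X ,
$$

and (10) gives $V_S\le\overline V\le\chi V_S$. The middle term becomes the maximum of $\sigma^\top\Sigma\sigma$ over sign vectors $\sigma$, where $\Sigma=\Phi^\top QM^{-1}Q^\top\Phi\succeq0$. Hence this maximum lies in $[\overline V,36\overline V]$.

For $\Sigma\succeq0$, the theorem of Nesterov (1998) states that

$$
\max_\sigma\sigma^\top\Sigma\sigma\le\max\{\langle\Sigma,Z\rangle:Z\succeq0,\ Z_{jj}=1\}\le\frac\pi2\max_\sigma\sigma^\top\Sigma\sigma .
$$

The semidefinite value lies between $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma$ times the order of $\Sigma$. The ellipsoid method therefore bounds it from above, to any fixed relative accuracy, in polynomial time (Grötschel et al., 1988). Since $36\cdot\pi/2<57$, the claim follows.

(b) Take $\lambda=1$, $\beta=0$ and the interval matrix $\Gamma$ of Lemma A.1, with responses zero and weights $\Omega=(\chi-2)/64$. Add the row $\mathbf e_0$ with response one and weight one. Then $I\preceq M_X\preceq\chi I$, and

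$$
H^*=1-\min_{t_0}\{(1-t_0)^2+\varrho\,t_0^2\}=\frac1{1+\varrho}.
$$

By (9), this is at least $1/3$ on yes-instances and less than $20/(\nu\Omega)$ on no-instances. The ratio of these two values is $\nu(\chi-2)/3840$. ∎

## 7 Related Work and Scope

The closest work is Li (2026). It supplies the uniform error, the signal–nuisance partition, the row oracle and the subspace search used here. Table 1 compares the guarantees.

*Table 1. Guarantees for the same regret and the same full-feature comparator.*

| Question | Li (2026) | This paper |
|---|---|---|
| Tail under (L1), (L2) | $\eta_{\rm Li}$, sharp in one limit | $\eta_0$, exact for all parameters |
| Large coupling, $\epsilon>0$ | Grows like $a^4$ | Bounded |
| Support leakage | First order | Second order |
| Dimension lower bound | An example with $d_\varepsilon=2$ | $d_\varepsilon\ge p-1$ possible for every $\varepsilon<\eta_0$ |
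| Width below the tail | Rank enrichment or domain subdivision | NP-hard below $\eta_0$ |
| Unbounded rank | Grid exponential in rank | Polynomial time, optimal factor $\Theta(\chi)$ |

Zhen et al. (2024) study models that remain nearly optimal across completions, and Zhu et al. (2024) enclose the set of ridge optima. Vanli et al. (2013) treat least-squares regret under norm-bounded perturbations through a first-order approximation.

Hardness is known for several other interval problems. These include nonsingularity (Poljak and Rohn, 1993), approximate enclosure of solution sets (Kreinovich and Lakeyev, 1996), regression residuals (Hladík and Černý, 2017) and minmax regret with linear costs (Kasperski and Zieliński, 2026). Encoding signs by interval equations is a standard device that rests on Oettli and Prager (1964). Our reduction adds bounded conditioning and a gap that matches the upper certificates.

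The nested-projection identity behind (6) is classical in partitioned regression (Frisch and Waugh, 1933). The sign averaging in Theorem 4.1 is the usual argument for widths of cubes (Pinkus, 1985). Semidefinite bounds for matrix inequalities that are affine in interval data appear in Ben-Tal and Nemirovski (2002). The columns of $\Phi$ are essentially the uncertainty-gradient generators that Li uses to propose directions. Lemma B.1 shows that they describe the gradient range up to an absolute constant.

Our optimality statements concern the worst case. When $a^2\ll\kappa$ and there is no leakage, $\eta_0$ is numerically close to $\eta_{\rm Li}$. Bounds that use further information, such as Li's moment certificates, can be smaller on a particular table. Theorem 5.3 concerns the scale-free class, and we do not locate the computational threshold at a fixed finite $c$. We ran no experiments; the numbers in Section 3.2 are evaluations of closed formulas.

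## Impact Statement

These results show what a regret certificate can guarantee before further features are measured. They concern the training objective and assume that the given intervals contain the true values. They make no claim about test performance.

## A A Bounded Interval Encoding of Satisfiability

A 3CNF-5 formula has $k$ variables and $5k/3$ clauses. Each clause involves three distinct variables, and each variable occurs in exactly five clauses. By Feige (1998, Proposition 2.1.2), there is a constant $\nu>0$, which we may take to be rational, for which it is NP-hard to distinguish the following cases:

- *Yes:* the formula is satisfiable.
- *No:* every assignment violates at least $\nu k$ clauses.

**Lemma A.1 (Interval encoding).** *From such a formula one can build, in polynomial time, a rational interval matrix with columns $0,\dots,k$ and one uncertain cell per row. It has the following properties.*

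1. *Every completion $\Gamma$ has $\|\Gamma\|\le8$.*
2. *In the yes case, some completion has $\Gamma t=0$ for a vector $t$ with $t_0=1$ and $\|t\|^2\le2$.*
3. *In the no case, every completion has $\|\Gamma t\|^2\ge\nu/20$ whenever $t_0=1$.*

*Proof.* Put $\mu=1/\lceil\sqrt k\rceil$, so that $1/4\le k\mu^2\le1$. For each variable $j$, include two rows representing the linear forms

$$
t_j-\xi\mu t_0,\qquad\xi't_j-\mu t_0,\qquad\xi,\xi'\in[-1,1].
$$

For each clause $\mathcal C$, with literal signs $s_j\in\{\pm1\}$, include the row

$$
\sum_{j\in\mathcal C}s_jt_j-\xi\mu t_0,\qquad\xi\in[-1,3].
$$

Every row has its own interval parameter.

By Cauchy–Schwarz,

$$
\|\Gamma t\|^2\le4\sum_{j\ge1}(t_j^2+\mu^2t_0^2)+4\sum_{\mathcal C}\Big(\sum_{j\in\mathcal C}t_j^2+9\mu^2t_0^2\Big)\le24\sum_{j\ge1}t_j^2+64\,t_0^2 .
$$

This proves the first claim.

For a satisfying assignment $\sigma\in\{\pm1\}^k$, take $t_0=1$ and $t_j=\mu\sigma_j$. The variable rows vanish at $\xi=\xi'=\sigma_j$. Each clause sum $\sum_js_j\sigma_j$ lies in $\{-1,1,3\}$, so each clause row can also be made zero. This proves the second claim.

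For the third, fix any completion and any $t$ with $t_0=1$. Let $\sigma_j\in\{\pm1\}$ be a sign of $t_j$, and put $d_j=|t_j-\mu\sigma_j|=\big||t_j|-\mu\big|$. If $|t_j|\ge\mu$, the first row of variable $j$ has absolute value at least $d_j$. Otherwise the second does.

If $\sigma$ violates a clause $\mathcal C$, then $\sum_js_j\sigma_j=-3$. The value $r_{\mathcal C}$ of its row is then within $\sum_{j\in\mathcal C}d_j$ of $-(3+\xi)\mu$. Hence $2\mu\le|r_{\mathcal C}|+\sum_{j\in\mathcal C}d_j$, and Cauchy–Schwarz gives $\mu^2\le r_{\mathcal C}^2+\sum_{j\in\mathcal C}d_j^2$. Summing over the violated clauses yields

$$
\frac\nu4\le\nu k\mu^2\le\sum_{\mathcal C}r_{\mathcal C}^2+5\sum_jd_j^2\le5\|\Gamma t\|^2 .\qquad∎
$$

## B A Zonotope for the Gradient Range

Write each row as $x_i=\bar x_i+\Delta_i\xi_i$. Here $\bar x_i$ is its midpoint, $\Delta_i$ is the diagonal matrix of its half-widths, and $\xi_i\in[-1,1]^p$. Let $\bar e_i=\bar x_i^\top\beta-y_i$, and let $\bar g$ be the gradient at the midpoint table. Form $\Phi$ by concatenating the column $\bar g$ and, for every row $i$, the two matrices

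$$
\Phi_i=w_i(\bar e_iI+\bar x_i\beta^\top)\Delta_i,\qquad\Phi_i'=w_i\|\Delta_i\beta\|_1\,\Delta_i .
$$

**Lemma B.1 (Zonotope comparison).** *For every $v$, the quantity $m(v)=\max_X|v^\top g_X|$ satisfies $m(v)\le\|\Phi^\top v\|_1\le6\,m(v)$.*

*Proof.* We first show that, for any vectors $\mathbf a,\mathbf b$, the product $\mathcal P(\xi)=(\mathbf a^\top\xi)(\mathbf b^\top\xi)$ satisfies

$$
\max\mathcal P-\min\mathcal P\ge\tfrac12\|\mathbf a\|_1\|\mathbf b\|_1\qquad\text{on }[-1,1]^p. \tag{11}
$$

This is trivial if either vector is zero, so normalize both norms to one. Put $\alpha=\mathbf b^\top\operatorname{sgn}\mathbf a$ and $\alpha'=\mathbf a^\top\operatorname{sgn}\mathbf b$. Let $u=(\alpha-\alpha')/2\in[-1,1]$ and $t_\pm=(1\pm u)/2$. The points

$$
\xi^1=t_+\operatorname{sgn}\mathbf a+t_-\operatorname{sgn}\mathbf b,\qquad\xi^2=t_-\operatorname{sgn}\mathbf a-t_+\operatorname{sgn}\mathbf b
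$$

lie in the cube. Expanding and using $\alpha\alpha'\ge-u^2$, we find

$$
\mathcal P(\xi^1)-\mathcal P(\xi^2)=2u^2+\tfrac12(1+\alpha\alpha')(1-u^2)\ge\tfrac12(1+u^2)^2\ge\tfrac12 .
$$

This proves (11).

Expanding the gradient gives

$$
v^\top g_X=v^\top\bar g+\sum_i(\Phi_i^\top v)^\top\xi_i+\sum_iw_i(\beta^\top\Delta_i\xi_i)(v^\top\Delta_i\xi_i).
$$

The triangle inequality yields $m(v)\le\|\Phi^\top v\|_1$.

For the other direction, setting $\xi=0$ shows that $|v^\top\bar g|\le m(v)$. The odd and even parts of the expansion under $\xi\mapsto-\xi$ are each bounded by $m(v)$ in absolute value. Maximizing the odd part gives $\sum_i\|\Phi_i^\top v\|_1\le m(v)$.

The even part has oscillation at most $2m(v)$. Its row terms vary independently, so their oscillations add. By (11), $\sum_i\|\Phi_i'^\top v\|_1\le4\,m(v)$. Adding the three estimates gives $\|\Phi^\top v\|_1\le6\,m(v)$. ∎
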